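# A Short Existence Proof for the Time-Dependent Generalized Nash Equilibrium Problem with a Compact Convex Shared Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the existence theorem of Aussel, Gupta and Mehra for time-dependent generalized Nash equilibria. It applies to any nonempty, convex, norm-compact shared constraint set and to jointly continuous costs that are quasiconvex in the player's own variable. It uses only a separation theorem, a finite partition of unity and Brouwer's theorem. On such sets, their existence theorem for evolutionary variational inequalities with convex-valued, locally upper semicontinuous operators is also recovered, without quasimonotonicity.

**Keywords** Generalized Nash equilibrium problem · Evolutionary variational inequality · Quasiconvexity · Brouwer's theorem

**Mathematics Subject Classification** 49J40 · 90C26 · 91A10

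## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), the choices open to a player are restricted by those of the others. In the model of Rosen [1], all these restrictions come from one shared convex set; see [2] for a survey. Aussel, Gupta and Mehra [3] studied this model when the strategies are square-integrable functions of time. Their main result [3, Corollary 4.1] gives an equilibrium for semistrictly quasiconvex costs, and is recalled below as Corollary 4.1.

Following [4], the proof in [3] replaces the game by an evolutionary variational inequality (EVI) for a set-valued normal operator. The EVI is solved in [3, Theorem 4.1] by the method of [5], which combines quasimonotonicity, a case distinction based on the KKM lemma, and a minimax theorem. The required continuity of the normal operator is taken from [6].

The simplest earlier argument that we know for quasiconvex costs is that of Bueno, Calderón and Cotrina [7], in finite dimension. They take the convex hulls of the unit normals to the strict sublevel sets and prove that the resulting map is closed. They then invoke an existence theorem for set-valued variational inequalities and exclude zero multipliers. This relies on the compactness of the unit sphere. In Banach spaces, an upper semicontinuous substitute is built in [8, 9] by gluing local compact bases of the normal cones. The best-response approach of [10] avoids normal cones, but assumes lower semicontinuous constraint maps. The sections of a compact convex set may lack this property, even in $\mathbb R^3$ [11, Example 3.6].

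Our aim is to show that no regular operator has to be constructed. We pick one unit normal for each player at each point, arbitrarily. Near a point that is not an equilibrium, a profitable deviation makes an obtuse angle with this possibly discontinuous field. By Brouwer's theorem, this cannot happen near every point.

The ingredients are known. Unit normals are used in [4, 7], and normals are tested against a ball inside a sublevel set in [6, 9]. Lemma 3.1 is Browder's partition of unity argument [12]. It can also be obtained by applying Fan's lemma [13] to closures, as in [14]. Related conditions on the local directions of discontinuous maps appear in [15, 16]. Our contribution is the observation that an arbitrary field of unit normals is enough for this argument. We claim novelty for the proof only, since Theorem 4.1 is in [7] in finite dimension and could also be derived with the operator of [9].

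Section 2 describes the problem and discusses the hypotheses. Section 3 reduces the game to a relaxed EVI and contains the two steps of the proof. The existence results are stated in Sect. 4.

## 2 Notation and Motivation

### 2.1 Setting of the Time-Dependent GNEP

For $\nu=1,\dots,p$, player $\nu$ chooses $x^\nu$ in $H_\nu=L^2([0,T],\mathbb R^{n_\nu})$. A strategy vector is written $x=(x^\nu,x^{-\nu})$ and belongs to
$$H=H_1\times\dots\times H_p=L^2([0,T],\mathbb R^n),\qquad n=n_1+\dots+n_p.$$
The $L^2$ inner products and norms are denoted by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Topological terms refer to the norm unless the weak topology is named.

Let $K\subseteq H$ be the shared constraint set and $\theta_\nu:H\to\mathbb R$ the cost of player $\nu$. Continuity of $\theta_\nu$ means joint continuity on $H$. Put
$$K_\nu(x^{-\nu})=\{u\in H_\nu:(u,x^{-\nu})\in K\},\qquad S_\nu^<(x)=\{u\in H_\nu:\theta_\nu(u,x^{-\nu})<\theta_\nu(x)\}.$$

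**Definition 2.1** A point $z\in K$ is a *time-dependent generalized Nash equilibrium*, or simply an *equilibrium*, if $K_\nu(z^{-\nu})\cap S^<_\nu(z)=\emptyset$ for every $\nu$.

A function $\psi$ is *quasiconvex* if $\psi(\lambda u+(1-\lambda)v)\le\max\{\psi(u),\psi(v)\}$ for all $u,v$ and all $\lambda\in(0,1)$. It is *semistrictly quasiconvex* if, in addition, the inequality is strict whenever $\psi(u)\ne\psi(v)$.

Two further hypotheses occur in [3]. The first is that $K$ is given by pointwise constraints:
$$K=\{x\in H: x(t)\in C(t)\ \text{a.e. in }[0,T]\}\quad\text{for some }C:[0,T]\rightrightarrows\mathbb R^n. \tag{1}$$
The second is that no unconstrained minimizer is feasible:
$$K_\nu(x^{-\nu})\cap\operatorname*{arg\,min}_{H_\nu}\theta_\nu(\cdot,x^{-\nu})=\emptyset,\qquad\forall x\in K,\ \forall\nu. \tag{2}$$

### 2.2 Motivation: Compactness and Pointwise Constraints

This subsection explains the form in which we prove the theorem. It is not used in the proof.

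The set $K$ in [3] is both compact and of the form (1). By a standard property of decomposable sets, such a set has at most one point. Indeed, let $x,y\in K$, and let $\rho_k:[0,T]\to\{-1,1\}$ be the Rademacher functions. By (1), the functions
$$\tfrac12(x+y)+\tfrac12\rho_k\,(x-y)$$
belong to $K$. They converge weakly to $\frac12(x+y)$ and stay at distance $\frac12\|x-y\|$ from it. Compactness therefore forces $x=y$.

Read literally, the existence statements of [3] thus hold for a degenerate reason. We make no use of this, and prove them for every nonempty compact convex set. The other natural reading, which keeps (1) and asks only for weak compactness, makes the equilibrium theorem false.

*Example 2.1* The set $Q=\{u\in L^2([0,T],\mathbb R):0\le u\le1\text{ a.e.}\}$ is convex and weakly compact, but not compact. By Klee's theorem [17], every noncompact closed convex subset of a Banach space has a continuous self-map without fixed points. Let $f:Q\to Q$ be such a map, and let $P$ be the metric projection onto $Q$. Take $p=2$, $n_1=n_2=2$, $x^\nu=(u^\nu,v^\nu)$, $K=(Q\times\{0\})^2$ and
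$$\theta_1(x)=\|u^1-f(Pu^2)\|^2+\int_0^Tv^1\,dt,\qquad \theta_2(x)=\|u^2-u^1\|^2+\int_0^Tv^2\,dt.$$
The set $K$ is of the form (1). Each cost is continuous, and is convex and unbounded below in the player's own variable, so (2) holds. An equilibrium would satisfy $u^1=f(u^2)$ and $u^2=u^1$, which is impossible.

A positive result for weakly compact sets, under a different continuity assumption, is given in Proposition 4.1.

## 3 Reformulation of the Time-Dependent GNEP

### 3.1 A Preliminary Result

**Definition 3.1** Let $g:K\to H$ be any map. A point $z\in K$ is a *relaxed solution* of $EVI(g,K)$ if, for each $y\in K$, every neighborhood of $z$ contains a point $x\in K$ with
$$\langle g(x),y-x\rangle\ge0.$$

We use Brouwer's theorem in the following form: a continuous self-map of the convex hull of finitely many points has a fixed point.

**Lemma 3.1** *Let $K\subseteq H$ be nonempty, convex and compact. Then $EVI(g,K)$ has a relaxed solution for every map $g:K\to H$.*

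*Proof* Suppose not. By compactness, there are relatively open sets $U_1,\dots,U_m$ covering $K$ and points $y_1,\dots,y_m\in K$ such that
$$\langle g(x),y_i-x\rangle<0,\qquad\forall x\in U_i.$$
Let $\alpha_1,\dots,\alpha_m$ be a continuous partition of unity on $K$, with $\alpha_i=0$ outside $U_i$. By Brouwer's theorem, the map $x\mapsto\sum_i\alpha_i(x)y_i$ has a fixed point $\bar x$ in $\operatorname{conv}\{y_1,\dots,y_m\}\subseteq K$. Since $\alpha_i(\bar x)>0$ implies $\bar x\in U_i$, we obtain
$$0=\Big\langle g(\bar x),\sum_i\alpha_i(\bar x)y_i-\bar x\Big\rangle=\sum_i\alpha_i(\bar x)\langle g(\bar x),y_i-\bar x\rangle<0,$$
a contradiction. □

### 3.2 Reformulation as a Relaxed Evolutionary Variational Inequality

Let each $\theta_\nu$ be continuous, and quasiconvex in $x^\nu$. For $x\in K$, the set $S_\nu^<(x)$ is open and convex and does not contain $x^\nu$. By the separation theorem for a point and an open convex set, there is $g_\nu(x)\in H_\nu$ such that
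$$\|g_\nu(x)\|=1,\qquad\langle g_\nu(x),u-x^\nu\rangle\le0,\quad\forall u\in S_\nu^<(x). \tag{3}$$
If $S_\nu^<(x)$ is empty, any unit vector will do. Fix one such vector for each $x$ and $\nu$, and put $g=(g_1,\dots,g_p)$.

**Proposition 3.1** *Let each $\theta_\nu$ be continuous, and let $g$ satisfy (3) on $K$. Then every relaxed solution of $EVI(g,K)$ is an equilibrium.*

*Proof* Suppose that $z\in K$ is not an equilibrium. There are then a player $\nu$ and a point $y=(u,z^{-\nu})\in K$ with $\theta_\nu(y)<\theta_\nu(z)$. By continuity, there is $r>0$ such that
$$\theta_\nu(u+h,x^{-\nu})<\theta_\nu(x)\qquad\text{whenever }\|h\|\le r\text{ and }\|x-z\|\le r.$$
Let $x\in K$ satisfy $\|x-z\|<r/p$. The choice $h=rg_\nu(x)$ gives $u+rg_\nu(x)\in S_\nu^<(x)$. Hence, by (3),
$$\langle g_\nu(x),u-x^\nu\rangle\le-r. \tag{4}$$
The other components of $g(x)$ are unit vectors, so
$$\langle g(x),y-x\rangle=\langle g_\nu(x),u-x^\nu\rangle+\sum_{\mu\ne\nu}\langle g_\mu(x),z^\mu-x^\mu\rangle\le-r+(p-1)\frac rp<0. \tag{5}$$
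Thus $z$ is not a relaxed solution. □

## 4 Existence of Time-Dependent Equilibria

The two steps of Sect. 3 give the main result.

**Theorem 4.1** *Let $K\subseteq L^2([0,T],\mathbb R^n)$ be nonempty, convex and compact. Let each $\theta_\nu$ be continuous, and quasiconvex in $x^\nu$. Then the time-dependent GNEP has an equilibrium.*

*Proof* Choose $g$ as in (3). Lemma 3.1 provides a relaxed solution of $EVI(g,K)$, which is an equilibrium by Proposition 3.1. □

The theorem of Aussel, Gupta and Mehra is the following special case.

**Corollary 4.1** ([3, Corollary 4.1]) *Let $K$ be nonempty, convex, compact and of the form (1). Let each $\theta_\nu$ be continuous, and semistrictly quasiconvex in $x^\nu$, and assume (2). Then the time-dependent GNEP has an equilibrium.*

The existence theorem for set-valued EVIs [3, Theorem 4.1] was not needed above, but it also follows from Lemma 3.1. Let $F:H\rightrightarrows H$.

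- A point $z\in K$ *solves* $EVI(F,K)$ if there is $f\in F(z)$ with $\langle f,y-z\rangle\ge0$ for all $y\in K$.
- The map $F$ is *locally upper semicontinuous* on $K$ if each point of $K$ has an open neighborhood $V$ and an upper semicontinuous map $\Phi:V\rightrightarrows H$ with nonempty, convex, weakly compact values $\Phi(x)\subseteq F(x)$.

We only require $\Phi$ to be upper semicontinuous from the norm topology to the weak topology. This includes the norm-to-norm case.

For the next result alone, we use a special case of the minimax theorem [18]. If $X$ and $Y$ are nonempty compact convex subsets of Hausdorff topological vector spaces, and $\varphi:X\times Y\to\mathbb R$ is affine and continuous in each variable separately, then $\max_X\min_Y\varphi=\min_Y\max_X\varphi$.

**Theorem 4.2** *Let $K\subseteq H$ be nonempty, convex and compact, and let $F$ be convex-valued and locally upper semicontinuous on $K$. Then $EVI(F,K)$ has a solution.*

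*Proof* Cover $K$ by finitely many compact sets $A_i\subseteq K$, each contained in the domain of a map $\Phi_i$ as above. For $x\in K$, the set
$$G(x)=\operatorname{conv}\bigcup_{i:\,x\in A_i}\Phi_i(x)\subseteq F(x)$$
is nonempty, convex and weakly compact. Each $\Phi_i(A_i)$ is weakly compact, being the image of a compact set under a compact-valued upper semicontinuous map. Hence all the sets $G(x)$ lie in one ball $\{\|f\|\le M\}$. Choose any $g(x)\in G(x)$, and let $z$ be a relaxed solution of $EVI(g,K)$.

Suppose that $z$ does not solve $EVI(F,K)$. Then $\max_{f\in G(z)}\min_{y\in K}\langle f,y-z\rangle<0$. By the minimax theorem, there are $y\in K$ and $\delta>0$ such that $G(z)$ lies in the weakly open half-space
$$W=\{f\in H:\langle f,y-z\rangle<-\delta\}.$$
Let $x\in K$ be close enough to $z$. Since the sets $A_i$ are closed, $x\in A_i$ implies $z\in A_i$, and then $\Phi_i(x)\subseteq W$ by upper semicontinuity. Hence $g(x)\in W$, and
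$$\langle g(x),y-x\rangle<-\delta+M\|x-z\|<0.$$
This contradicts the choice of $z$. □

*Remark 4.1* For globally upper semicontinuous maps, results of this type are classical; see [12]. Theorem 4.2 contains [3, Theorem 4.1], which also assumes (1) and quasimonotonicity. The latter means that $\langle f,y-x\rangle>0$ implies $\langle f',y-x\rangle\ge0$ for all $f\in F(x)$ and $f'\in F(y)$.

It is useful to remove this assumption, because the normal operator of a game need not satisfy it. For $p=2$, $n_1=n_2=1$ and $\theta_\nu(x)=\int_0^Tx^\nu\,dt$, the operator $N_\theta$ of [3] consists, at every point, of the constant functions $(a,b)$ with $a,b>0$. Quasimonotonicity fails for $y-x=(1,-1)$, $f=(2,1)$ and $f'=(1,2)$.

We finish with weakly compact sets, which include the order intervals of $H$. Here semistrict quasiconvexity and (2) are used. By Example 2.1, norm continuity of the costs is not sufficient.

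**Proposition 4.1** *Let $K\subseteq H$ be nonempty, convex and weakly compact. Let each $\theta_\nu$ be semistrictly quasiconvex in $x^\nu$, and assume (2). Assume also that each set*
$$\{(u,x)\in H_\nu\times K:u\in S_\nu^<(x)\}$$
*is open when $H_\nu$ has the norm topology and $K$ the weak topology. Then the time-dependent GNEP has an equilibrium.*

*Proof* For $x\in K$, the sets $S_\nu^<(x)$ are open and convex, so we can choose $g$ as in (3). The proof of Lemma 3.1 is valid for the weak topology, since $K$ is then a compact Hausdorff space and the two topologies agree on polytopes. Let $z$ be a relaxed solution with respect to weak neighborhoods.

Suppose that $y=(u,z^{-\nu})\in K$ and $\theta_\nu(y)<\theta_\nu(z)$. By the openness assumption, there are $r>0$ and a weak neighborhood $U$ of $z$ in $K$ such that $u+h\in S_\nu^<(x)$ for $\|h\|\le r$ and $x\in U$. Thus (4) holds on $U$.

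For $\mu\ne\nu$, the set $S_\mu^<(z)$ is nonempty by (2). Semistrict quasiconvexity, on a segment joining $z^\mu$ to a point of this set, gives $w^\mu\in S_\mu^<(z)$ with $\|w^\mu-z^\mu\|\le r/p$. Shrink $U$ so that $w^\mu\in S_\mu^<(x)$ for all $x\in U$ and all $\mu\ne\nu$. By (3),
$$\langle g_\mu(x),z^\mu-x^\mu\rangle\le\langle g_\mu(x),z^\mu-w^\mu\rangle\le r/p,\qquad\forall x\in U.$$
Hence (5) holds on $U$, which contradicts the choice of $z$. □

## 5 Conclusions

For a nonempty compact convex shared constraint and continuous costs that are quasiconvex in the player's own variable, an equilibrium is obtained from one application of Brouwer's theorem and the estimate (5). This proof needs no continuity or monotonicity property of a normal operator, no set-valued existence theorem and no minimax theorem. It also dispenses with semistrict quasiconvexity and with the hypotheses (1) and (2).

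Norm compactness cannot simply be replaced by weak compactness. The same argument does cover weakly compact sets, and hence nontrivial pointwise constraints, under the assumptions of Proposition 4.1.
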